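# Timescale Separation Under Heavy-Tailed Outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timescale separation reduces the convergence of a slow–fast interconnection to that of two auxiliary systems. Its operator-theoretic version covers independent packet losses. We ask what remains of it when losses come in long bursts. If the fast error does not grow during an outage, the principle holds for every stationary ergodic loss pattern with a positive success rate. Suppose instead that the error grows polynomially, as in a chain of $p\ge2$ integrators, but contracts in conditional mean from one success to the next. Then the principle holds for all such interconnections if and only if the time $T$ between successes satisfies $\mathbb P(T>t)=o(t^{-p}\log^{p-1}t)$. We find the sharp constant at this threshold and the worst-case divergence rate for heavier power tails. In feedback optimization, we exhibit a deadbeat plant that is destabilized by arbitrarily slow gradient controllers.

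## I. Introduction

Many algorithms in optimization and control are interconnections of the form

$$
x_{t+1}=x_t+\delta\,\mathcal S(x_t,z_t,r_t),\qquad z_{t+1}=\mathcal F(x_t,z_t,r_t),\tag{1}
$$

with slow state $x_t\in\mathbb R^n$, fast state $z_t\in\mathbb R^m$, and a tunable parameter $\delta>0$. Here $r_t=1$ marks a successful step and $r_t=0$ a lost one. The boundary-layer system is the fast recursion with $x$ frozen. The reduced system is the slow recursion with $z$ at equilibrium. The principle of timescale separation [2], [3] says that if both converge, then so does (1) for all small $\delta$.

Carnevale, Bastianello, Schenato, Notarstefano, and Carli [1] prove this principle for operators driven by i.i.d. noise, and test it on Bernoulli losses. Outage lengths are then geometric. In real networks, however, busy and idle periods can have infinite variance [4].

Long outages create a difficulty that neither auxiliary system detects, because the slow state keeps moving while the fast loop is not being corrected. Decreasing $\delta$ makes harmful outages rarer, but it also weakens the contraction available to repair them. This raises our question: *how heavy can the tail of the outage length be before slowing down stops working?*

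We answer it in three steps. First, if the fast subsystem *holds* its error during outages, a finite mean suffices. An admissible $\delta$ is then given by a quantile of the time elapsed since the last success.

Second, if the fast subsystem *coasts* like a chain of $p\ge2$ integrators, the almost sure growth rate $\Lambda(\delta)$ of the error satisfies

$$
\limsup_{\delta\to0}\frac{\Lambda(\delta)}{\delta}\le-c_S+G\,\limsup_{t\to\infty}\Big(\frac{t}{(p-1)\log t}\Big)^{p-1}\pi(t).
$$

Here $c_S$ is the contraction margin of the reduced system and $G$ is a loop gain. The quantity $\pi(t)$ is the fraction of steps at which the last success is at least $t$ steps old.

Third, linear examples show that this bound is sharp for every admissible loss pattern. This yields the necessary and sufficient condition in the abstract.

The closest work is [1], from which we take the operator assumptions and the one-step estimates (3). Its stochastic theorem needs independent steps, and its time-varying version needs contraction at every step. Unlike ours, its results allow a random reduced operator and give convergence in mean.

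Losses have long been studied in networked control [5], where sampling a loop at its successful transmissions is a standard device [6], [7]. Stochastic approximation has been analyzed with two timescales and Markov noise [8], [9], and with unbounded delays under moment conditions [10]. Switching is known to complicate singular perturbation arguments [11] and to destabilize stable modes [12]. To our knowledge, the outage tails compatible with timescale separation have not been identified before.

Our proofs use two further known ideas. A perturbation of size $\delta$ can move the eigenvalue of a Jordan block of size $p$ by order $\delta^{1/p}$ [13]. Also, products of nearly diagonal positive random matrices can be studied through the ratio of two coordinates [14], [15].

Section II fixes the model. Sections III and IV treat holding and coasting, and Section V proves sharpness. Section VI turns to feedback optimization, and Section VII concludes. The main proofs are in the Appendix.

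*Notation.* We write $y^+=\max\{y,0\}$, and $f\sim g$ if $f/g\to1$. Inequalities between vectors or matrices are entrywise. The constant $C$ may change from line to line. It may depend on the problem data and on a fixed parameter $\eta$, but never on $\delta$, on time, or on the realized losses.

## II. Standing Assumptions and Problem Formulation

Fix norms $\|\cdot\|_S$ on $\mathbb R^n$ and $\|\cdot\|_F$ on $\mathbb R^m$, with point-to-set distances $d_S$ and $d_F$.

**Assumption 1** (Interconnection). There are closed sets $X$ and $Z$ such that $X\times Z$ is invariant under (1) for $\delta\in[0,1]$. For each $x\in X$, the maps $\mathcal F(x,\cdot,r)$, $r\in\{0,1\}$, share a nonempty closed set of fixed points $Z_{\rm FIX}(x)\subseteq Z$. For all $x,x'\in X$, $z\in Z_{\rm FIX}(x)$, and $r\in\{0,1\}$,

$$
d_F(z,Z_{\rm FIX}(x'))\le L_{\rm FIX}\|x-x'\|_S,\qquad \mathcal S(x,z,r)=\mathcal R(x).
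$$

The map $\mathcal R$ is $L_R$-Lipschitz, and $\mathcal S$ is $L_S$-Lipschitz in $z$. The three constants are positive. □

**Assumption 2** (Reduced system). The set $X_{\rm fix}:=\{x\in X:\mathcal R(x)=0\}$ is nonempty. There is $c_S\in(0,1)$ such that

$$
\|x+\mathcal R(x)-\bar x\|_S\le(1-c_S)\|x-\bar x\|_S
$$

whenever $x\in X$ and $\bar x$ is a point of $X_{\rm fix}$ nearest to $x$. □

This covers contractive reduced operators, as well as averaged and metrically subregular ones [1, Lemma 1].

**Assumption 3** (Successful steps). There is $c_F\in(0,1)$ such that, on $X\times Z$,

$$
d_F(\mathcal F(x,z,1),Z_{\rm FIX}(x))\le c_F\,d_F(z,Z_{\rm FIX}(x)).\qquad\square
$$

**Assumption 4** (Loss pattern). The successes occur at times $\tau_0=0$ and $\tau_k=T_1+\dots+T_k$. The sequence $(T_k)$ of positive integers is stationary and ergodic, with finite mean $\bar T$. □

A *cycle* consists of a success and the losses that follow it. We write $T$ for a generic cycle length. The *age* of step $t\in[\tau_k,\tau_{k+1})$ is $j_t:=t-\tau_k$. For real $t\ge0$, set

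$$
\pi(t):=\mathbb E[(T-t)^+]/\bar T.\tag{2}
$$

For an integer $J$, the ergodic theorem shows that $\pi(J)$ is the long-run fraction of steps of age at least $J$. Note that $\pi(t)\to0$ as $t\to\infty$.

Along a trajectory, define

$$
a_t:=d_S(x_t,X_{\rm fix}),\qquad w_t:=L_S\,d_F(z_t,Z_{\rm FIX}(x_t)),\qquad v_t:=\|\mathcal S(x_t,z_t,r_t)\|_S,
$$

and let $\lambda:=L_{\rm FIX}L_S$. Assumption 1 gives $\|\mathcal S(x_t,z_t,r_t)-\mathcal R(x_t)\|_S\le w_t$ and $\|\mathcal R(x_t)\|_S\le L_Ra_t$. Together with Assumption 2 and convexity of the norm, this yields

$$
a_{t+1}\le(1-\delta c_S)a_t+\delta w_t,\qquad v_t\le L_Ra_t+w_t.\tag{3}
$$

Let $\Lambda(\delta)$ be the smallest extended real number such that, for every initial condition,

$$
\limsup_{t\to\infty}\tfrac1t\log(a_t+w_t)\le\Lambda(\delta)\quad\text{a.s.}
$$

We say that *timescale separation holds* if $\Lambda(\delta)<0$ for all sufficiently small $\delta>0$. It remains to specify what a lost step does.

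## III. Ergodic Outages: Holding Case

We begin with lost steps that do no harm while $x$ is frozen. An example is $\mathcal F(x,z,0)=z$, as in the simulations of [1].

**Assumption 5** (Holding). On $X\times Z$, $d_F(\mathcal F(x,z,0),Z_{\rm FIX}(x))\le d_F(z,Z_{\rm FIX}(x))$. □

**Theorem 1** (Timescale separation with holding). *Let Assumptions 1–5 hold, and set $\nu:=c_S/2+\lambda(1+2L_R/c_S)$. Choose an integer $J\ge1$ with $\pi(J)<c_S/(2\nu)$, and define*

$$
\bar\delta:=\frac{1-c_F}{\nu J}.
$$

*Then $\Lambda(\delta)\le-\delta\,(c_S/2-\nu\pi(J))<0$ for all $\delta\in(0,\min\{\bar\delta,1\}]$.* □

Appendix A contains the proof. No mixing condition and no moment beyond the first are needed.

## IV. Ergodic Outages: Coasting Case

A plant with inertia does not stop when it loses its low-level controller. For instance, a velocity error keeps accumulating as a position error. We describe this behavior through a sequence of seminorms.

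**Assumption 6** (Coasting of order $p$). Let $p\ge2$ be an integer and let $\gamma>0$. There are seminorms $|\cdot|_l$ on $\mathbb R^m$, with distances $d_l$, and numbers $g_l\ge1$, for $l\ge0$, such that

$$
|\cdot|_0=\|\cdot\|_F,\qquad|\cdot|_l\le g_l\|\cdot\|_F,\qquad g_l\sim\gamma\,\frac{l^{p-1}}{(p-1)!}.
$$

On $X\times Z$ they satisfy

$$
d_l(\mathcal F(x,z,0),Z_{\rm FIX}(x))\le d_{l+1}(z,Z_{\rm FIX}(x)).
$$

Moreover, for some $\theta\in(0,1)$ and all $k$,

$$
c_F\,\mathbb E[g_{T_k-1}\mid T_1,\dots,T_{k-1}]\le\theta\quad\text{a.s.}\qquad\square\tag{4}
$$

In the basic example, a lost step multiplies the error by a matrix $A_0$ of spectral radius one. Then $|e|_l=\|A_0^le\|_F$, and $p$ is the size of the largest Jordan block of $A_0$ on the unit circle.

Condition (4) is the mean contraction hypothesis of [1], imposed on a whole cycle. Since $g_{T-1}$ is comparable to $T^{p-1}$, it implies

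$$
\mathbb E[T_k^{p-1}\mid T_1,\dots,T_{k-1}]\le C\quad\text{a.s., for all }k.\tag{5}
$$

For i.i.d. cycle lengths, (5) just says that $\mathbb E[T^{p-1}]<\infty$.

We define a loop gain, a rate, and a critical outage length by

$$
G:=\gamma L_{\rm FIX}L_S,\qquad\sigma:=(G\delta)^{1/p},\qquad\Delta:=\frac{p-1}{\sigma}\log\frac1\sigma.\tag{6}
$$

The next lemma bounds the effect of one cycle, uniformly in its length.

**Lemma 1** (One-cycle comparison). *Let Assumptions 1–4 and 6 hold. Fix $\eta\in(0,1/2)$ and set $s:=(1+\eta)\sigma$. There is $C$ such that the following holds for all small $\delta$. For a cycle of length $T$, with time counted from its start, put $\hat T:=\min\{T,1/s\}$ and $b:=C\delta\hat T^pe^{sT}$. Then*

$$
\begin{bmatrix}a_T\\ w_T\end{bmatrix}\le
\begin{bmatrix}(1-\delta c_S)^T+b\delta\hat T& b\\ b& c_Fg_{T-1}+b\hat T^{p-1}\end{bmatrix}
\begin{bmatrix}a_0\\ w_0\end{bmatrix}.\tag{7}
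$$

*Moreover, $a_j+w_j\le C_\delta e^{sT}(a_0+w_0)$ for $0\le j\le T$, with $C_\delta$ independent of the cycle.* □

We prove the lemma in Appendix B. The loss pattern enters the main result through

$$
\psi(t):=\Big(\frac{t}{(p-1)\log t}\Big)^{p-1}\pi(t),\qquad K:=\limsup_{t\to\infty}\psi(t),\qquad\Psi:=1+\max_{2\le t\le\Delta}\psi(t).
$$

If $K<\infty$, then $\Psi$ stays bounded as $\delta\to0$. We also consider the power tails

$$
\mathbb P(T>t)\sim C_T\,t^{-\alpha},\qquad C_T>0,\quad p-1<\alpha<p.\tag{8}
$$

For these, $K=\infty$, and we set

$$
\Theta(y):=\frac{C_T}{(\alpha-1)\bar T}\;y^{\alpha/p}\Big(\frac{p-1}{p}\log\frac1y\Big)^{1-\alpha}.
$$

**Theorem 2** (Timescale separation with coasting). *Let Assumptions 1–4 and 6 hold. For every $\eta\in(0,1/2)$, as $\delta\to0$,*

$$
\Lambda(\delta)\le-c_S\delta+(1+\eta)\,\sigma\,\pi((1-\eta)\Delta)+o(\delta\Psi).\tag{9}
$$

*Consequently,*

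$$
\limsup_{\delta\to0}\Lambda(\delta)/\delta\le GK-c_S,\tag{10}
$$

*and timescale separation holds whenever $GK<c_S$. Under (8), $\Lambda(\delta)\le(1+o(1))\,\Theta(G\delta)$.* □

The proof is deferred to Appendix C.

**Remark 1** (Origin of the logarithm). Informally, the coupled system grows at rate $\sigma$ during an outage, which is much faster than $\delta$. The resulting relative displacement of $x$ is only about $\sigma^{p-1}e^{\sigma T}$, and it reaches one at $T=\Delta$. Thus only steps older than $\Delta$ do damage. They cost $\sigma\pi(\Delta)$ per unit time, against a gain of $c_S\delta$.

**Remark 2** (Acknowledged losses). Suppose that the slow update is skipped at lost steps. Over a cycle, we then have

$$
a_T\le(1-\delta c_S)a_0+\delta w_0,\qquad w_T\le g_{T-1}(c_Fw_0+\lambda\delta v_0).
$$

Conditional expectations give the comparison system of [1], with $c_F$ replaced by $\theta$ and $\lambda$ by $\lambda\theta/c_F$. For small $\delta$, the errors at the times $\tau_k$ therefore decay geometrically in mean, whatever the value of $K$. The condition on $K$ is the price of updating during outages.

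## V. Worst-Case Scenario

We now show that Theorem 2 is sharp. Identify $\mathbb R^2$ with $\mathbb C$, and take $X=\mathbb C$ and $Z=\mathbb C^p$ with Euclidean norms. For $h,\kappa>0$ and $\zeta\in\mathbb C$, let $A$ be the $p\times p$ matrix with ones on the diagonal, $h$ on the superdiagonal, and zeros elsewhere. Put

$$
H:=[0,\dots,0,1]^\top,\qquad B:=[\kappa h^{1-p},0,\dots,0,\zeta],
$$

and consider

$$
z_{t+1}=Hx_t+(1-r_t)A(z_t-Hx_t),\qquad x_{t+1}=x_t-\delta Bz_{t+1}.\tag{11}
$$

This is (1) with $\mathcal S=-B\mathcal F$, $Z_{\rm FIX}(x)=\{Hx\}$, and $\mathcal R(x)=-\zeta x$. Its boundary-layer system is deadbeat: it reaches equilibrium at the first success and stays there.

**Theorem 3** (Sharpness). *Let $p\ge2$, and let the loss pattern satisfy Assumption 4 and (5). Fix $c\in(0,1)$ and $\kappa>0$, and set $\zeta=c+\mathrm ih$. For small $h>0$, system (11) satisfies Assumptions 1–3 and 6, with $c_S\to c$ and $G\to\kappa$ as $h\to0$. For each such $h$,*

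$$
\limsup_{\delta\to0}\Lambda(\delta)/\delta=\kappa K-c.
$$

*This upper limit is a limit if $\psi$ has a finite limit. Under (8), $\Lambda(\delta)\sim\Theta(\kappa\delta)$. Whenever $\Lambda(\delta)>0$ and $x_0\ne0$, we have $|x_{\tau_k}|\to\infty$ almost surely.* □

See Appendix D for the proof. Under (8), system (11) therefore diverges for *every* sufficiently small $\delta$. Theorems 2 and 3 together answer our question.

**Corollary 1** (Exact tail condition). *Let $p\ge2$, and let the loss pattern satisfy Assumption 4 and (5). Timescale separation holds for every interconnection satisfying Assumptions 1–3 and 6 if and only if*

$$
\mathbb P(T>t)=o\big(t^{-p}\log^{p-1}t\big).\tag{12}
$$

*Proof.* We have $\bar T\pi(t)=\int_t^\infty\mathbb P(T>y)\,dy$ and $\mathbb P(T>2t)\le\bar T\pi(t)/t$. Hence (12) is equivalent to $K=0$. If $K=0$, apply Theorem 2. Otherwise, apply Theorem 3 with $\kappa K>c$. ∎

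## VI. Application to Feedback Optimization

### A. Convergence Under Bursty Losses

Consider a plant with steady-state map $z_{\rm ss}$, driven by a gradient controller with step size $\varsigma$:

$$
z_{t+1}=z_{\rm ss}(u_t)+A_{r_t}\big(z_t-z_{\rm ss}(u_t)\big),\qquad u_{t+1}=u_t-\delta\varsigma\,\nabla z_{\rm ss}(u_t)\nabla\ell(y_t).\tag{13}
$$

The measurement is taken either before the plant update ($y_t=z_t$, as in [1]) or after it ($y_t=z_{t+1}$).

**Proposition 1.** *Let $z_{\rm ss}$ be differentiable and Lipschitz, and let $\nabla\ell$ be Lipschitz. Let $\ell\circ z_{\rm ss}$ be convex, with an $L$-Lipschitz gradient and quadratic growth around a nonempty set of minimizers. Let $\varsigma\in(0,2/L)$, let $\|A_1\|\le c_F$ with $c_F\in(0,1)$, and let Assumption 4 hold. Then timescale separation holds for (13) in each of the following cases:*

1. *$\|A_0\|\le1$;*
2. *Assumption 6 holds with $|e|_l=\|A_0^le\|$, and (12) holds.*

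*Proof.* For $y_t=z_t$, Assumptions 1 and 2 are verified in the proof of [1, Proposition 1]. For $y_t=z_{t+1}$, the reduced operator is unchanged, and it suffices to multiply $L_S$ by $\max\{1,\|A_0\|\}$. Now apply Theorem 1 or Theorem 2. ∎

### B. A Coasting Double Integrator

Let $u$ be a commanded speed and $z^2$ the actual speed. Let $z^1$ be the position error relative to a reference moving at speed $u$. A success removes both errors, while a loss lets the vehicle coast:

$$
z_{t+1}=\begin{cases}(0,\;u_t),&r_t=1,\\ (z^1_t+z^2_t-u_t,\;z^2_t),&r_t=0.\end{cases}
$$

Take the strongly convex cost $\ell(z)=\frac14\big[(z^1)^2+(z^1+z^2)^2\big]$, with $\varsigma=1$ and $y_t=z_{t+1}$.

**Proposition 2.** *Let the $T_k$ be i.i.d. with $\mathbb P(T>t)\sim C_Tt^{-\alpha}$ and $C_T>0$. If $\alpha\ge2$, timescale separation holds for this loop. If $1<\alpha<2$, then*

$$
\Lambda(\delta)\sim\frac{C_T}{(\alpha-1)\bar T}\Big(\frac\delta2\Big)^{\alpha/2}\Big(\frac12\log\frac1\delta\Big)^{1-\alpha}
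$$

*as $\delta\to0$ outside a set of Lebesgue density zero at the origin. For these small $\delta$, the input is almost surely unbounded whenever $u_0\ne0$.* □

Appendix E contains the proof. The exceptional set cannot be dropped, because for special values of $\delta$ an outage of one particular length sends $u$ exactly to the optimum.

## VII. Conclusions

Under bursty losses, convergence of the two auxiliary systems does not by itself justify timescale separation. Holding tolerates every ergodic pattern with finite mean cycle length, whereas coasting of order $p$ tolerates exactly the tails (12).

The necessity statement concerns the whole class, and a particular interconnection may converge under heavier tails. Theorem 2 is also asymptotic: it gives the sharp condition on the constants, but no closed-form admissible $\delta$.

## Appendix

### A. Proof of Theorem 1

Let $\phi_t=c_F$ at successes and $\phi_t=1$ at losses. The set $Z_{\rm FIX}(x_t)$ moves by at most $L_{\rm FIX}\delta v_t$ in one step, so $w_{t+1}\le\phi_tw_t+\lambda\delta v_t$.

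Put $\mu:=\nu-c_S/2$, $V_0:=\max\{a_0,2w_0/c_S\}$, and $\vartheta_0:=1$. Define

$$
(V_{t+1},\vartheta_{t+1}):=\begin{cases}\big((1-\delta c_S/2)V_t,\;\;c_F+(j_t+1)\delta\nu\big),&j_t<J,\\ \big((1+\delta\mu)V_t,\;\;1\big),&j_t\ge J.\end{cases}
$$

Since $\delta\le\bar\delta$, we always have $\vartheta_t\le1$.

We show by induction that $a_t\le V_t$ and $2w_t/c_S\le\vartheta_tV_t$. If these bounds hold at time $t$, then (3) gives

$$
a_{t+1}\le(1-\delta c_S/2)V_t\le V_{t+1},\qquad 2w_{t+1}/c_S\le(\phi_t\vartheta_t+\delta\mu)V_t.
$$

This settles the case $j_t\ge J$. If $j_t<J$, then $\phi_t\vartheta_t\le c_F+j_t\delta\nu=\vartheta_{t+1}-\delta\nu$. Hence

$$
2w_{t+1}/c_S\le(\vartheta_{t+1}-\delta c_S/2)V_t\le\vartheta_{t+1}V_{t+1}.
$$

Steps with $j_t\ge J$ have almost sure frequency $\pi(J)$. Therefore $\Lambda(\delta)\le-\frac{\delta c_S}2(1-\pi(J))+\delta\mu\,\pi(J)$, which is the claim. ∎

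### B. Proof of Lemma 1

Let $D_l(i):=L_S\,d_l(z_i,Z_{\rm FIX}(x_i))$. Replacing $x_i$ by $x_{i+1}$ increases any $d_l$-distance to the fixed-point set by at most $g_lL_{\rm FIX}\delta v_i$. Assumptions 3 and 6 thus give

$$
D_l(1)\le g_l(c_Fw_0+\lambda\delta v_0),\qquad D_l(i+1)\le D_{l+1}(i)+g_l\lambda\delta v_i\quad(1\le i<T).
$$

Iterating from $w_j=D_0(j)$, we obtain

$$
w_j\le c_Fg_{j-1}w_0+\lambda\delta\sum_{i=0}^{j-1}g_{j-1-i}\,v_i,\qquad1\le j\le T.\tag{14}
$$

Set

$$
W:=\max_{0\le j\le T}w_je^{-j/\hat T},\qquad\rho:=\lambda\delta\sum_{l\ge0}g_le^{-(l+1)/\hat T}.
$$

As $s\to0$, we have $\sum_lg_le^{-ls}\sim\gamma s^{-p}$. Since $1\le\hat T\le1/s$, it follows that, uniformly in $T$,

$$
\rho\le(1+\eta)^{-p}+o(1),\qquad\rho\le C\delta\hat T^p.
$$

From (3) and $\sum_{i<j}e^{i/\hat T}\le\hat Te^{j/\hat T}$, we get

$$
a_j\le(1-\delta c_S)^ja_0+\delta\hat T\,We^{j/\hat T}.\tag{15}
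$$

Bounding $v_i$ in (14) by (3) and (15) yields

$$
w_j\le c_Fg_{j-1}w_0+\rho\big(L_Ra_0+(1+L_R\delta\hat T)W\big)e^{j/\hat T}.\tag{16}
$$

Because $p\ge2$, we have $\delta\hat T\le\delta/s\to0$. Hence $\rho(1+L_R\delta\hat T)$ stays below a constant smaller than one. Moreover, $g_{j-1}e^{-j/\hat T}\le C\hat T^{p-1}$. Multiplying (16) by $e^{-j/\hat T}$ and maximizing over $j$ therefore gives

$$
W\le C\big(\hat T^{p-1}w_0+\delta\hat T^pa_0\big).
$$

Substitute this into (15) and (16), and use $T/\hat T\le1+sT$ and $\delta\hat T^p\le C$. The case $j=T$ gives (7), and general $j$ gives the last assertion. ∎

### C. Proof of Theorem 2

Write $\xi:=\log(1/\sigma)$ and $\epsilon:=\sigma^{p-1}$, so that $e^{\sigma\Delta}=1/\epsilon$ and $G\delta=\sigma\epsilon$. We record two consequences of the definitions. For $4\le t\le2\Delta$,

$$
\mathbb P(T>t)\le\frac{2\bar T}{t}\,\pi(t/2)\le C\Psi\,t^{-p}\log^{p-1}t.\tag{17}
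$$

For each fixed $y>0$, as $\delta\to0$,

$$
\sigma\,\pi(y\Delta)=(1+o(1))\,y^{1-p}\,G\delta\,\psi(y\Delta).\tag{18}
$$

*Step 1: factoring the cycle matrices.* Let $N:=1/(\sigma\xi)$. Call a cycle *short* if $T_k\le N$, and *long* otherwise. Fix $\theta'\in(\theta,1)$. We claim that, for small $\delta$, the matrix in (7) is at most $m_kM_k$, where

$$
M_k:=\begin{bmatrix}1+\epsilon\beta_k&\beta_k\\ \beta_k&\phi_k\end{bmatrix}
$$

and the three scalars are as follows.

| Cycle | $m_k$ | $\beta_k$ | $\phi_k$ |
|---|---|---|---|
| short | $(1-\delta c_S)^{T_k}$ | $C\delta T_k^p$ | $(\theta'/\theta)\,c_Fg_{T_k-1}$ |
| long | $e^{s(T_k-(1-\eta)\Delta)^+}$ | $C\epsilon^{\eta^2-1}$ | $\beta_k/\epsilon$ |

In both cases $\delta\hat T\le C\epsilon$. For a short cycle, $\hat T=T_k$, $e^{sT_k}\le e$, and $m_k=1-o(1)$ uniformly. In addition,

$$
b\hat T^{p-1}\le C\delta N^pg_{T_k-1}=o(1)\,g_{T_k-1}.
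$$

For a long cycle, $m_k\ge1$ and $e^{sT_k}\le m_k\epsilon^{\eta^2-1}$. In addition, $b\le Ce^{sT_k}$ and $c_Fg_{T_k-1}+b\hat T^{p-1}\le Ce^{sT_k}/\epsilon$. These bounds prove the claim.

Since $\mathbb E[T;\,T\le N]\to\bar T$, the scalar factors satisfy

$$
\mathbb E\log m_k\le\bar T\big(-c_S\delta+s\,\pi((1-\eta)\Delta)\big)+o(\delta).\tag{19}
$$

It remains to show that the product of the $M_k$ has growth rate $o(\delta\Psi)$.

*Step 2: the error inherited from earlier cycles.* Let $\omega_k$ be the ratio of the second to the first entry of $M_k\cdots M_1[1,\delta]^\top$. Then $\omega_0=\delta$ and

$$
\omega_k=\frac{\beta_k+\phi_k\omega_{k-1}}{1+\beta_k(\epsilon+\omega_{k-1})}.
$$

Thus $\omega_k\le\beta_k+\phi_k\omega_{k-1}$ after a short cycle, and $\omega_k\le1/\epsilon$ after a long one. It follows that $\omega_k\le U_k+V_k$, where $(U_0,V_0):=(\delta,0)$ and

$$
(U_k,V_k):=\begin{cases}(\phi_kU_{k-1}+\beta_k,\;\;\phi_kV_{k-1}),&\text{short},\\ (0,\;\;1/\epsilon),&\text{long}.\end{cases}
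$$

Let $\mathbb E_k$ denote expectation given $T_1,\dots,T_{k-1}$. By (4), $\mathbb E_k[\phi_k\mathbf 1_{\rm short}]\le\theta'$. Jensen's inequality then gives $\mathbb E_k[\phi_k^{1/3}\mathbf 1_{\rm short}]\le(\theta')^{1/3}$. Hence, uniformly in $k$,

$$
\mathbb E[U_k]\le C\,\Pi,\qquad\mathbb E[V_k^{1/3}]\le C\epsilon^{-1/3}\,\Pi,\tag{20}
$$

where

$$
\Pi:=\delta+\delta\,\mathbb E[T^p;\,T\le N]+\mathbb P(T>N).
$$

By (17), $\mathbb E[T^p;\,T\le N]\le C\Psi\xi^p$ and $\mathbb P(T>N)\le C\delta\Psi\xi^{2p-1}$. So $\Pi\le C\delta\Psi\xi^{2p-1}$.

*Step 3: growth of the product.* In cycle $k$, the logarithm of the first entry increases by

$$
\log\big(1+\beta_k(\epsilon+\omega_{k-1})\big)\le\epsilon\beta_k+\beta_kU_{k-1}+3(\beta_kV_{k-1})^{1/3}.\tag{21}
$$

By (5), the conditional probability of a long cycle is at most $CN^{1-p}=C\epsilon\xi^{p-1}$. On short cycles, $T_k^p\le NT_k^{p-1}$ and $T_k^{p/3}\le T_k^{p-1}$. Using (5) again, we find

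$$
\mathbb E_k[\beta_k]\le C\epsilon^{\eta^2}\xi^{p-1},\qquad\mathbb E_k[\beta_k^{1/3}]\le C\big(\delta^{1/3}+\epsilon^{2/3}\xi^{p-1}\big).
$$

Also, $\mathbb E[\epsilon\beta_k]\le C\epsilon^{\eta^2}\Pi$.

The variables $U_{k-1}$ and $V_{k-1}$ depend only on earlier cycles. By (20), the expectation of (21) is therefore at most

$$
C\,\Pi\big(\epsilon^{\eta^2}\xi^{p-1}+\sigma^{1/3}+\epsilon^{1/3}\xi^{p-1}\big)\le C\delta\Psi\,\sigma^{\eta^2}\xi^{3p-2}=o(\delta\Psi),
$$

uniformly in $k$.

For fixed $\delta$, the $M_k$ are bounded, stationary, and ergodic. The Furstenberg–Kesten theorem [16] then says that $k^{-1}\log\|M_k\cdots M_1\|$ converges almost surely to the limit of its expectations. By nonnegativity, this norm is at most $C(1+\omega_k)/\delta$ times the first entry considered above. By (20), $\mathbb E\log(1+\omega_k)$ is bounded in $k$. The almost sure growth rate is thus $o(\delta\Psi)$.

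*Step 4: conclusion.* The ergodic theorem applied to $\log m_k$, together with (19) and Step 3, bounds the growth of $a_{\tau_k}+w_{\tau_k}$. Almost surely, $\tau_k/k\to\bar T$ and $T_k/k\to0$. The last assertion of Lemma 1 therefore extends the bound to all times, proving (9).

If $K<\infty$, insert (18) into (9), let $\delta\to0$, and then let $\eta\to0$. This gives (10), which is trivial if $K=\infty$.

Under (8), $\pi(t)\sim C_Tt^{1-\alpha}/((\alpha-1)\bar T)$. Hence $\psi(\Delta)\to\infty$, $\Psi=O(\psi(\Delta))$, and

$$
\sigma\pi(y\Delta)\sim y^{1-\alpha}\,\Theta(G\delta),\qquad\delta\Psi=O(\Theta(G\delta)),\qquad\delta=o(\Theta(G\delta)).\tag{22}
$$

The final claim follows from (9) on letting $\eta\to0$. ∎

### D. Proof of Theorem 3

*Step 1: the assumptions.* We may take $L_{\rm FIX}=1$, $L_R=|\zeta|$, $L_S=\|BA\|$, and $c_S=1-|1-\zeta|$. With $|e|_l=\|A^le\|$ and $g_l=\|A^l\|$, we have $\gamma=h^{p-1}$. Hence $c_S\to c$ and $G=h^{p-1}\|BA\|\to\kappa$ as $h\to0$. Assumption 3 holds for every $c_F\in(0,1)$, so (5) lets us choose $c_F$ small enough for (4).

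Now fix $h$. For the rest of the proof, define $\sigma,\Delta,\xi,\Psi$ with $\kappa$ in place of $G$. Relations (17), (18), and (22) remain valid with this replacement.

*Step 2: the cycle map.* Count time from the start of a cycle, and write $x_{j+1}-x_j=\delta f_j$. The success gives $z_1=Hx_0$, and the last coordinate of $z$ then stays equal to $x_0$. For $0\le j<T$, the first coordinate of $z_{j+1}$ is

$$
-\delta\sum_{i<j}(A^{j-i}H)^1f_i=-\delta h^{p-1}\sum_{i<j}\binom{j-i}{p-1}f_i,
$$

where the superscript $1$ denotes the first coordinate. Thus $f_j=-\zeta x_0q_j$, where

$$
q_j=1+\sigma^p\sum_{l=1}^{j}\binom l{p-1}q_{j-l}\;\ge1.\tag{23}
$$

Consequently $x_T=(1-\zeta Y_T)x_0$, with $Y_T:=\delta\sum_{j<T}q_j$.

The states at times $1,\dots,T$ have norm at most $C^T|x_0|$, and $T_k/k\to0$ almost surely. For $x_0\ne0$, the ergodic theorem therefore gives

$$
\Lambda(\delta)=\lim_{k\to\infty}\frac{\log|x_{\tau_k}|}{\tau_k}=\frac{\mathbb E\log|1-\zeta Y_T|}{\bar T}\quad\text{a.s.}\tag{24}
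$$

This proves the last assertion of the theorem.

*Step 3: the size of $Y_T$.* Fix $\eta\in(0,1/2)$ and let $s_\pm:=(1\pm\eta)\sigma$. We have

$$
\sigma^p\sum_{l\ge1}\binom l{p-1}e^{-s_+l}\longrightarrow(1+\eta)^{-p}<1.
$$

Induction in (23) thus gives $q_j\le Ce^{s_+j}$ for small $\delta$.

For a lower bound, choose $D$ such that

$$
\int_0^D\frac{y^{p-1}}{(p-1)!}\,e^{-(1-\eta)y}\,dy>1.
$$

This is possible because the full integral equals $(1-\eta)^{-p}$. By convergence of Riemann sums, $\sigma^p\sum_{l\le D/\sigma}\binom l{p-1}e^{-s_-l}\ge1$ for small $\delta$. The inequality $q_j\ge e^{s_-j-D}$ holds for $j\le D/\sigma$ because $q_j\ge1$. It extends to all $j$ by induction in (23).

Summing both bounds and using $\kappa\delta/\sigma=e^{-\sigma\Delta}$, we obtain

$$
C^{-1}e^{s_-T-\sigma\Delta}\le Y_T\le Ce^{s_+T-\sigma\Delta}\qquad(T\ge1/\sigma).\tag{25}
$$

*Step 4: the expectation in (24).* We split it into three ranges.

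- If $T\le1/\sigma$, then $Y_T\le C\delta T\le C\delta/\sigma\to0$. For fixed $T$, we have $Y_T/\delta\to T$. By dominated convergence, this range contributes $-c\delta\bar T+o(\delta)$.
- If $1/\sigma<T\le\Delta/2$, then $Y_T\le C\sigma^{(p-1)/4}$ by (25). This range has probability at most $C\delta\Psi\xi^{p-1}$ by (17), so it contributes $o(\delta\Psi)$.
- If $T>\Delta/2$, we use that $\zeta$ is not real. This makes $\log|1-\zeta y|-(\log y)^+$ bounded on $y>0$. By (25), the integrand lies between $(s_-T-\sigma\Delta)^+-C$ and $(s_+T-\sigma\Delta)^++C$. The constants contribute $o(\delta\Psi)$, because (17) gives

$$
\mathbb P(T>\Delta/2)\le C\delta\Psi/\xi.\tag{26}
$$

The two positive parts vanish for $T\le\Delta/2$. By (2), we conclude that

$$
s_-\,\pi\Big(\frac\Delta{1-\eta}\Big)-o(\delta\Psi)\;\le\;\Lambda(\delta)+c\delta\;\le\;s_+\,\pi\Big(\frac\Delta{1+\eta}\Big)+o(\delta\Psi).\tag{27}
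$$

*Step 5: conclusion.* By (18), the two main terms in (27) equal

$$
(1+o(1))\,(1\mp\eta)^p\,\kappa\delta\,\psi\big(\Delta/(1\mp\eta)\big).
$$

As $\delta\to0$, $\Delta$ runs through all large real numbers. If $K<\infty$, then $\Psi$ is bounded, and letting $\eta\to0$ proves the claims on the upper limit and the limit.

If $K=\infty$, choose $t_i\to\infty$ with $\psi(t_i)=\max_{[2,t_i]}\psi\to\infty$. Choose $\delta_i$ so that $\Delta=(1-\eta)t_i$. Then $\Psi\le1+\psi(t_i)$, and (27) gives $\Lambda(\delta_i)/\delta_i\to\infty$.

Under (8), combine (27) with (22) and let $\eta\to0$. ∎

### E. Proof of Proposition 2

The loop is (11) over the reals, with $p=2$, $h=1$, and $\zeta=\kappa=1/2$. The assumptions hold as in Step 1 of Appendix D. If $\alpha\ge2$, then (12) holds and Theorem 2 applies.

Let $1<\alpha<2$. Appendix D used that $\zeta$ is not real only in the third range of Step 4. For real $\zeta>0$, we have instead

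$$
\big|\log|1-\zeta y|-(\log y)^+\big|\le C+\chi(y),
$$

where $\chi(y):=\big|\log|1-\zeta y|\big|\,\mathbf 1\{1/2\le\zeta y\le3/2\}$. So (27) holds with $c=1/2$, up to an additional error $\mathcal E(\delta):=\mathbb E[\chi(Y_T);\,T>\Delta/2]$.

For fixed $T$, $Y_T$ is a polynomial in $\delta$ with nonnegative coefficients and no constant term. Hence $d\log Y_T/d\log\delta\ge1$, and

$$
\int_0^\infty\chi(Y_T)\,\frac{d\delta}\delta\le\int_0^\infty\chi(y)\,\frac{dy}y<\infty.
$$

Let $\Psi_0$ and $\xi_0$ be the values of $\Psi$ and $\xi$ at a small $\delta_0$. Since $\Delta$ increases as $\delta$ decreases, Fubini's theorem and (26) give

$$
\int_{\delta_0/2}^{\delta_0}\mathcal E(\delta)\,\frac{d\delta}\delta\le C\,\frac{\delta_0\Psi_0}{\xi_0}.
$$

By Markov's inequality, $\mathcal E(\delta)\le\delta_0\Psi_0/\sqrt{\xi_0}$ on $[\delta_0/2,\delta_0]$, except on a subset of relative measure $O(\xi_0^{-1/2})$. The union of these subsets over dyadic $\delta_0$ has density zero at the origin. Outside it, $\mathcal E(\delta)=o(\delta\Psi)$, and the claim follows from (22), (24), and (27). ∎
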